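\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tconv}{tconv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}

\title{A Tropical Moulin Theorem: Strategyproof Location and\\ Fermat--Weber Problems over Non-Finite Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a line, the unanimous strategyproof location mechanisms for single-peaked preferences are Moulin's medians with phantom voters. We prove the corresponding classification on the tropical projective torus $\R^n/\R\ones$, for every $n$ and every number of agents, when the admissible costs are all continuous strictly $\triangle$-star-quasiconvex functions. Each deterministic, unanimous, strategyproof mechanism comes from a unique system of phantom hypersurfaces, and it is automatically peak-only, continuous and group strategyproof. The translation equivariant ones have all phantoms at infinity and are exactly the continuous selections of a vertex of the covector decomposition.

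We then compare the anonymous translation equivariant mechanisms in this class with Fermat--Weber problems for the asymmetric tropical distance. For $n\le5$, each solves such a problem with fixed non-finite data. For $n\ge6$ and at least two agents this fails. In every dimension, however, each becomes exactly optimal after a sample-dependent change of the unit weights by at most $90$ in $\ell^1$ norm. Among these mechanisms, one that treats the coordinates symmetrically exists if and only if the number of agents is coprime to $n$, and it is then the tropical median.
\end{abstract}

\noindent\textbf{Keywords:} Location problem, Tropical convexity, Strategyproofness, Phantom voters, Tropical median, Inverse optimization

\section{Introduction}\label{sec:intro}

A location rule turns a sample $V=(v_1,\ldots,v_m)$ of points in a space $\X$ into a single point $f(V)\in\X$. The standard example is a Fermat--Weber rule,
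\begin{equation}\label{eq:fw}
f(V)\in\argmin_{x\in\X}\sum_{i=1}^m w_i\,d(v_i,x).
\end{equation}
When each $v_i$ is supplied by an agent who wants the outcome nearby, one asks that the rule be \emph{strategyproof}: no agent should gain by reporting a false point. On the real line, Moulin \cite{Moulin} found all such rules. The anonymous ones add fixed \emph{phantom} points of $\R\cup\{\pm\infty\}$ to the sample and take the median. With all phantoms at infinity, one obtains the order statistics.

Extensions of this theorem are known for separable preferences on products of lines \cite{BorderJordan,BGS}, for trees \cite{SchummerVohra}, and for finite property spaces \cite{NehringPuppe}. In Euclidean space, Jia \cite{Jia} shows that unanimous, anonymous, translation equivariant strategyproof rules with bounded individual influence are coordinate-wise order statistics. If all convex preferences are allowed, a strategyproof rule whose range has dimension at least two is a dictatorship \cite{Zhou}.

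Location theory on the tropical projective torus began with Lin and Yoshida \cite{LinYoshida} and is motivated by phylogenetics. Com\u{a}neci and Joswig \cite{ComaneciJoswig} introduced the tropical median, and Com\u{a}neci \cite{Comaneci} identified the $\triangle$-star-quasiconvex functions as a natural class of costs. Sabol and Yoshida \cite{SabolYoshida} extended the tropical Fermat--Weber problem to non-finite data and studied the inverse problem of reweighting a sample so that a given point becomes optimal. They observe that there is no agreed notion of median in higher dimensions. Moulin's theorem suggests a way to select one, and suggests that their non-finite data should act as phantoms.

We carry out this program. Theorem~\ref{thm:main} classifies all deterministic, unanimous, strategyproof mechanisms for continuous strictly $\triangle$-star-quasiconvex costs. Theorem~\ref{thm:infinity} identifies the translation equivariant ones with the continuous selections of a vertex of the covector decomposition. For the anonymous rules among these, Theorem~\ref{thm:five} shows that Fermat--Weber problems over non-finite data account for all of them precisely when $n\le5$ (given $m\ge2$). Theorem~\ref{thm:inverse} shows that in all dimensions the discrepancy, measured by the inverse problem, is bounded by an absolute constant. Theorem~\ref{thm:median} characterizes the tropical median.

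The closest earlier work is that of Brandt, Greger, Segal-Halevi and Suksompong \cite{BGSS} on budget aggregation with Leontief utilities. In logarithmic coordinates, their preferences with strictly positive peaks belong to our domain. They prove that one rule, the Nash product rule, is group strategyproof, and they characterize it using a fairness axiom. That rule appears in Example~\ref{ex:phantoms} as one member of our classification.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$, $m\ge1$, and $\X=\R^n/\R\ones$. Agents are indexed by $[m]$ and coordinates by $[n]$. We write $\ones_J$ for the indicator vector of $J\subseteq[n]$, so that $\ones_{J^c}=-\ones_J$ in $\X$. For a vector $z$, we put $z(J)=\sum_{j\in J}z_j$, and $z^+$ is its positive part. Inequalities between vectors and the maximum $\vee$ are coordinate-wise.

\subsection{Tropically Single-Peaked Costs}

The \emph{canonical coordinate} of $z\in\X$ is $\overline z=z-(\min_jz_j)\ones$, its least non-negative representative. A function $\gamma:\R^n_{\ge0}\to\R$ is \emph{strictly increasing} if $\gamma(s)<\gamma(s')$ whenever $s\le s'$ and $s\ne s'$.

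\begin{definition}[cf.\ \cite{Comaneci}]
A \emph{cost with peak} $v\in\X$ is a function $c(x)=\gamma(\overline{x-v})$, where $\gamma$ is continuous and strictly increasing. The set of all costs, with all possible peaks, is denoted by $\D$.
\end{definition}

These are the strictly $\triangle$-star-quasiconvex functions with continuous $\gamma$. For $n=2$ they are the continuous single-peaked costs on a line. The basic example is the \emph{asymmetric tropical distance}
\[
d(v,x)=\|\overline{x-v}\|_1=n\max_j(v_j-x_j)+\sum_j(x_j-v_j).
\]
Other examples are the tropical $\ell^p$ pseudonorms with $p<\infty$, and the hybrid gauges $\gamma(s)=\lambda n\|s\|_\infty+(1-2\lambda)\|s\|_1$ used in \cite{SabolYoshida}, for bias $0\le\lambda<1/2$.

The \emph{critical set} of $v$ at $x$ is $C(v,x)=\argmin_j(x_j-v_j)$. It lists the tropical sectors at $x$ that contain $v$. Small perturbations of $v$ and $x$ can only shrink it.

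\begin{lemma}\label{lem:between}
For $v,x,y\in\X$, the following are equivalent:
\begin{enumerate}
\item[(i)] $C(v,x)$ meets $\argmin(y-x)$;
\item[(ii)] $\overline{x-v}\le\overline{y-v}$;
\item[(iii)] $c(x)\le c(y)$ for every cost $c$ with peak $v$.
\end{enumerate}
If they hold and $x\ne y$, then $c(x)<c(y)$ for every such $c$.
\end{lemma}
\begin{proof}
Under (i), the non-negative representative $\overline{x-v}+\overline{y-x}$ of $y-v$ has a zero entry. It therefore equals $\overline{y-v}$, which gives (ii). Under (ii), $\overline{y-v}-\overline{x-v}$ is a non-negative representative of $y-x$. Both it and $\overline{x-v}$ vanish at any zero of $\overline{y-v}$, which gives (i). Statement (ii) implies (iii) and the last assertion by definition. Applying (iii) to all linear $\gamma$ with positive coefficients gives (ii).
\end{proof}

The max-plus \emph{tropical convex hull} $\tconv(V)$ consists of the points $\bigvee_i(v_i+r_i\ones)$ with $r_i\in\R$. A point $x$ lies in it if and only if every $j\in[n]$ belongs to some $C(v_i,x)$ \cite{DevelinSturmfels}. If every $v_i$ has a representative in $x+[0,t]^n$, then so does every point of $\tconv(V)$. For two points,
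\begin{equation}\label{eq:segment}
\tconv(a,b)=\{a+(b-a+r\ones)^+ : r\le\max_j(a_j-b_j)\}.
\end{equation}
The vectors $(b-a+r\ones)^+$ in \eqref{eq:segment} are canonical and increase with $r$. Hence all costs with peak $a$ order $\tconv(a,b)$ strictly and in the same way, and likewise for $b$. If $a-b$ is a multiple of $\ones_J$, then $\tconv(a,b)$ is an ordinary segment.

The \emph{covector} of $x$ is the bipartite graph on $[m]\sqcup[n]$ that joins $i$ to the elements of $C(v_i,x)$. The point $x$ is a \emph{vertex} of the covector decomposition if this graph is connected. We write
\[
O_x(J)=\{i: C(v_i,x)\subseteq J\},\qquad N_x(J)=\{i: C(v_i,x)\cap J\ne\emptyset\}=O_x(J^c)^c .
\]
The agents in $O_x(J)$ are those who gain from a small move in direction $\ones_J$.

\subsection{Fermat--Weber Problems over Non-Finite Data}

Following \cite{SabolYoshida}, we allow a sample to be enlarged by non-finite points. We only need the points $\omega_1,\ldots,\omega_n$, where $\omega_j$ has $+\infty$ in coordinate $j$ and zeros elsewhere. The contribution of $\omega_j$ to the objective is
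\[
\lim_{T\to\infty}\bigl(d(T\ones_j,x)-(n-1)T\bigr)=x([n])-nx_j .
\]
Give the agents weights $w\ge\zeros$, not all zero, and give $\omega_j$ weight $\mu_j\ge0$. Up to scaling and an additive constant, problem \eqref{eq:fw} becomes
\begin{equation}\label{eq:tfw}
\mathrm{TFW}(V,w,\sigma):\quad\underset{x\in\X}{\text{minimize}}\ \sum_iw_i\max_j(v_{ij}-x_j)+\langle\sigma,x\rangle,
\end{equation}
where $\sigma=\frac1n\bigl(w([m])+\mu([n])\bigr)\ones-\mu$. Every $\sigma$ with $\sigma([n])=w([m])$ arises in this way, from $\mu_j=\max_k\sigma_k-\sigma_j$. We therefore describe the non-finite data by $\sigma$, and always assume $\sigma([n])=w([m])$. The solutions for $w=\ones$ and $\sigma=\frac mn\ones$ are the \emph{tropical medians} of \cite{ComaneciJoswig}. The next lemma is the usual supply--demand form of the optimality condition.

\begin{lemma}\label{lem:optimal}
A point $x$ solves $\mathrm{TFW}(V,w,\sigma)$ if and only if $w(O_x(J))\le\sigma(J)$ for all $\emptyset\ne J\subsetneq[n]$. It is the unique solution if and only if all these inequalities are strict.
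\end{lemma}
\begin{proof}
The objective is convex and piecewise linear. With $J_t=\{j:\eta_j>t\}$, its derivative at $x$ in direction $\eta$ is
\[
\langle\sigma,\eta\rangle-\sum_iw_i\min_{j\in C(v_i,x)}\eta_j=\int_{\min\eta}^{\max\eta}\bigl(\sigma(J_t)-w(O_x(J_t))\bigr)\,dt .
\]
This proves sufficiency in both statements, and $\eta=\ones_J$ proves necessity.
\end{proof}

\subsection{Mechanisms and Rules}

A \emph{mechanism} is a map $F:\D^m\to\X$. It is \emph{unanimous} if it returns $v$ whenever all peaks equal $v$. It is \emph{strategyproof} if
\[
c_i(F(c))\le c_i(F(c_i',c_{-i}))\qquad\text{for all }c\in\D^m,\ i\in[m],\ c_i'\in\D .
\]
It is \emph{group strategyproof} if no coalition can change some of its reports so that no member's true cost rises and some member's true cost falls.

A \emph{rule} is a map $f:\X^m\to\X$. We regard it as a mechanism that looks only at the peaks. A rule is \emph{anonymous} if it is invariant under permutations of the agents, \emph{neutral} if it commutes with permutations of the coordinates, and \emph{translation equivariant} if it commutes with translations of $\X$.

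\section{Phantom Systems}\label{sec:phantoms}

In the general form of Moulin's theorem, each coalition has a phantom that marks how far to the right it can move the outcome. On the torus, a coalition $S$ has one phantom on every line of direction $\ones_J$. We record it by a function $\varphi_{S,J}$, so that the phantom on the line through $x$ is $x+\varphi_{S,J}(x)\ones_J$. From now on, a \emph{pair} $(S,J)$ consists of $S\subseteq[m]$ and $\emptyset\ne J\subsetneq[n]$.

\begin{definition}\label{def:phantom}
A \emph{phantom system} assigns to each pair a function $\varphi_{S,J}:\X\to\R\cup\{\pm\infty\}$ such that:
\begin{enumerate}
\item[(P1)] $\varphi_{S,J}(x+t\ones_J)=\varphi_{S,J}(x)-t$ for $t\in\R$, and $\varphi_{S,J}$ is non-decreasing in each coordinate outside $J$;
\item[(P2)] $\varphi_{S^c,J^c}=-\varphi_{S,J}$ and $\varphi_{\emptyset,J}=-\infty$;
\item[(P3)] $\varphi_{S,J}\le\varphi_{S',J}$ whenever $S\subseteq S'$;
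\item[(P4)] if three pairs satisfy $S_1\sqcup S_2\sqcup S_3=[m]$ and $J_1\sqcup J_2\sqcup J_3=[n]$, then at no $x$ are the three values $\varphi_{S_k,J_k}(x)$ all positive or all negative.
\end{enumerate}
Given a sample $V$, a pair $(S,J)$ \emph{blocks} $x$ if $S\subseteq O_x(J)$ and $\varphi_{S,J}(x)>0$. A point that no pair blocks is \emph{stable}.
\end{definition}

We also speak of stable points when only (P1) and (P2) are assumed. Condition (P1) gives the following estimate: if $y-x$ equals $\alpha$ on $J$ and is at most $\beta$ outside $J$, then
\begin{equation}\label{eq:drop}
\varphi_{S,J}(y)\le\varphi_{S,J}(x)-(\alpha-\beta).
\end{equation}
By (P1) and (P2), $\varphi_{S,J}$ is non-increasing in each coordinate in $J$. So moving $x$ by $\eta$ changes its value by at most $2\|\eta\|_\infty$. Thus $\varphi_{S,J}$ is either identically $+\infty$, identically $-\infty$, or finite and continuous. In the first two cases we say that the phantom is \emph{at infinity}. In the last case the phantoms form a Lipschitz hypersurface.

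\begin{example}\label{ex:phantoms}
(a) For $n=2$, use the coordinate $u=x_1-x_2$. Condition (P4) is empty, and $\varphi_{S,\{1\}}(u)=a_S-u$ for constants $a_S$ that increase with $S$. The stable point is given by Moulin's formula $\max_S\min(a_S,\min_{i\in S}u_i)$.

(b) Let $w$ and $\sigma$ be positive, with $w(S)\ne\sigma(J)$ for all pairs. Put $\varphi_{S,J}=\pm\infty$ according to the sign of $w(S)-\sigma(J)$. Condition (P4) holds because the three differences sum to zero. By Lemma~\ref{lem:optimal}, a stable point is the unique solution of $\mathrm{TFW}(V,w,\sigma)$.

(c) Let $q_j(x)=e^{x_j}/\sum_ke^{x_k}$ and
\[
\varphi_{S,J}(x)=\log\frac{|S|}{|S^c|}+\log\frac{q(x)(J^c)}{q(x)(J)} .
\]
This has the sign of $|S|/m-q(x)(J)$, so (P4) holds again. Stable points minimize $\sum_i\max_j(v_{ij}-x_j)+m\log\sum_je^{x_j}$. This is the Nash product rule of \cite{BGSS} in logarithmic coordinates.
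\end{example}

\begin{lemma}\label{lem:unique}
Assume (P1) and (P2). Every stable point of $V$ lies in $\tconv(V)$. If $x$ is stable for $V$, $y$ is stable for $V'$, and $x\ne y$, then there is an agent $i$ with $v_i'\ne v_i$ such that $C(v_i,x)$ meets $\argmin(y-x)$. In particular, a sample has at most one stable point.
\end{lemma}
\begin{proof}
If $j$ belongs to no critical set at $x$, then $([m],[n]\setminus\{j\})$ blocks $x$. This proves the first claim.

Let $K=\argmin(y-x)$ and $S=N_x(K)$, computed for $V$. Since $(S^c,K^c)$ does not block $x$, we have $\varphi_{S,K}(x)\ge0$. Suppose that $v_i'=v_i$ for all $i\in S$. Then $C(v_i',y)=C(v_i,x)\cap K$ for $i\in S$, so the stability of $y$ gives $\varphi_{S,K}(y)\le0$. But $x-y$ is constant on $K$ and strictly smaller elsewhere. Hence \eqref{eq:drop} gives $\varphi_{S,K}(x)<0$, a contradiction.
\end{proof}

Existence is less obvious, since a phantom system comes with no objective function to minimize. The next lemma shows that partitions into three parts are the only obstruction linking different directions. Its proof adapts the price adjustment argument of \cite{DGS}.

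\begin{lemma}\label{lem:exist}
Assume (P1) and (P2). Every sample has a stable point if and only if (P3) and (P4) hold.
\end{lemma}
\begin{proof}
\emph{Necessity of (P3).} If (P3) fails, then after a shift along $\ones_J$ we have $\varphi_{S,J}(x)>0>\varphi_{S',J}(x)$ with $S\subseteq S'$. For small $\eps>0$, place $S'$ at $x+\eps\ones_J$ and the other agents at $x-\eps\ones_J$. A stable point must have the form $x+t\ones_J$ with $|t|\le\eps$. It is blocked by $(S,J)$ if $t<\eps$, and by $(S'^c,J^c)$ if $t>-\eps$.

\emph{Necessity of (P4).} Suppose that (P4) fails at $x$. Place $S_k$ at $x+\eps\ones_{J_k}$ for $k=1,2,3$. A stable point has the form $y=x+\eta$ with $\eta\in[0,\eps]^n$. For small $\eps$, the three signs at $y$ are those at $x$. Let $h_k=\min_{j\in J_k}\eta_j$. For $k\ne l$, the critical set of an agent in $S_l$ can meet $J_k$ only if $h_k\le h_l-\eps$. If all signs are positive and $h_l$ is least, then $(S_l,J_l)$ blocks $y$. If all signs are negative and $h_k$ is greatest, then $(S_k^c,J_k^c)$ blocks $y$.

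\emph{Sufficiency.} Fix $V$ and use representatives with $x_n=0$. Let
\[
Q=\{x:\varphi_{O_x(J),J}(x)\le0\text{ for all }\emptyset\ne J\subseteq[n-1]\}.
\]
This set contains every $x$ whose first $n-1$ coordinates are large, since then each $O_x(J)$ is empty. It is closed, by (P3) and because $O_x(J)$ can only grow under small perturbations. For $x\in Q$, the condition for $J=[n-1]$ shows that $n\in C(v_i,x)$ for some $i$, so $x_j\ge v_{ij}-v_{in}$ for all $j$. Hence $Q$ is bounded below, and it contains a point $x$ of least coordinate sum. We claim that $x$ is stable.

Suppose not, and write $N=N_x$. By (P3), a blocking pair has $n$ in its second component. Passing to complements, we find a non-empty $K\subseteq[n-1]$ with $\varphi_{N(K),K}(x)<0$. Choose such a $K$ minimal under inclusion. Put $y=x-\eps\ones_K$, where $\eps>0$ is so small that $\varphi_{N(K),K}(y)<0$ and
\[
C(v_i,y)=\begin{cases}C(v_i,x)\cap K& i\in N(K),\\ C(v_i,x)& i\notin N(K).\end{cases}
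\]
We show that $y\in Q$, which contradicts the choice of $x$.

Let $\emptyset\ne J\subseteq[n-1]$, and put $J_1=J\cap K$, $J_2=J\setminus K$ and $L=K\setminus J$. Then
\[
O_y(J)=S_1\sqcup S_2,\qquad S_1=N(K)\setminus N(L),\qquad S_2=O_x(J_2).
\]
If $J_1=\emptyset$, then $S_1=\emptyset$, and (P1) gives $\varphi_{S_2,J}(y)\le\varphi_{S_2,J}(x)\le0$ as required. So let $J_1\ne\emptyset$. We first prove
\begin{equation}\label{eq:first}
\varphi_{S_1,J_1}(y)\le0 .
\end{equation}
If $L=\emptyset$, this holds by the choice of $\eps$. Otherwise, the minimality of $K$ gives $\varphi_{N(L),L}(x)\ge0$. Since $y=x+\eps\ones_{K^c}$ in $\X$, also $\varphi_{N(L),L}(y)\ge0$. For small $\delta>0$, both $\varphi_{N(L),L}$ and $\varphi_{N(K)^c,K^c}$ are therefore positive at $y-\delta\ones_L$. By (P4), $\varphi_{S_1,J_1}$ is non-positive there. Letting $\delta\to0$ proves \eqref{eq:first}.

If $J_2=\emptyset$, then \eqref{eq:first} is the required inequality. Otherwise, let $z=y+2\delta\ones_{J_1}+\delta\ones_{J_2}$ with $0<2\delta\le\eps$. The vector $z-y$ equals $2\delta$ on $J_1$ and is at most $\delta$ elsewhere. The vector $z-x$ equals $\delta$ on $J_2$ and is at most $0$ elsewhere. By \eqref{eq:drop},
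\[
\varphi_{S_1,J_1}(z)\le\varphi_{S_1,J_1}(y)-\delta<0,\qquad
\varphi_{S_2,J_2}(z)\le\varphi_{S_2,J_2}(x)-\delta<0 .
\]
Now (P4) and (P2) give $\varphi_{S_1\cup S_2,J}(z)\le0$. Letting $\delta\to0$ gives $\varphi_{O_y(J),J}(y)\le0$. Thus $y\in Q$.
\end{proof}

For a phantom system $\varphi$, we write $f_\varphi(V)$ for the unique stable point of $V$.

\section{Strategyproof Mechanisms}\label{sec:main}

We now show that phantom systems describe every unanimous strategyproof mechanism. As in \cite{BarberaJackson} for the line, we do not assume that the mechanism depends only on peaks. The first step is a monotonicity property of the kind introduced by Maskin \cite{Maskin}.

\begin{lemma}\label{lem:contract}
Let $F$ be strategyproof and let $x=F(c)$, where $c$ has peaks $V$. If $\overline{x-v'}\le\overline{x-v_i}$, then there is a cost $c'$ with peak $v'$ such that $F(c',c_{-i})=x$. If $F$ is also unanimous, then $x\in\tconv(V)$.
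\end{lemma}
\begin{proof}
Write $c_i(y)=\gamma(\overline{y-v_i})$, $s=\overline{x-v_i}$ and $s'=\overline{x-v'}$. Define
\[
\gamma_0(r)=\gamma(r+s-s'),\qquad
\gamma'(r)=\tfrac12\gamma_0(r)+\tfrac12\gamma_0(r\vee s')+\|(r-s')^+\|_1 .
\]
Then $\gamma'$ is continuous and strictly increasing, and $\gamma'(r)\ge\gamma_0(r)$ with equality exactly at $r=s'$. Let $c'(y)=\gamma'(\overline{y-v'})$. Since $\overline{y-v'}+s-s'$ is a non-negative representative of $y-v_i$, we have $c_i(y)\le\gamma_0(\overline{y-v'})$. So $c_i(y)<c'(y)$ for $y\ne x$, while $c_i(x)=c'(x)$.

If $y=F(c',c_{-i})$ differed from $x$, then strategyproofness at $c'$ would give $c_i(y)<c'(y)\le c'(x)=c_i(x)$. This contradicts strategyproofness at $c_i$.

If some $j$ lies in no critical set at $x$, we can thus move all peaks, one at a time, to $x-\eps\ones_j$ without changing the outcome. This contradicts unanimity.
\end{proof}

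\begin{theorem}\label{thm:main}
A mechanism $F:\D^m\to\X$ is unanimous and strategyproof if and only if there is a phantom system $\varphi$ such that $F(c)=f_\varphi(V)$ whenever $c$ has peaks $V$. The system $\varphi$ is unique. Every rule $f_\varphi$ is continuous and group strategyproof, and $f_\varphi(V)\in\tconv(V)$.
\end{theorem}
\begin{proof}
Let $\varphi$ be a phantom system. By Lemma~\ref{lem:unique}, $f_\varphi(V)\in\tconv(V)$, so $f_\varphi$ is unanimous and locally bounded. Being blocked is an open condition on $(V,x)$. So the graph of $f_\varphi$ is closed, and $f_\varphi$ is continuous. By Lemmas~\ref{lem:unique} and~\ref{lem:between}, any joint misreport that changes the outcome strictly harms one of the agents who misreport. Hence $f_\varphi$ is group strategyproof.

Conversely, let $F$ be unanimous and strategyproof.

\emph{Step 1: samples with two peaks.} Fix $S\subseteq[m]$. Suppose that the agents in $S$ have peak $a$ and the others have peak $b$. By Lemma~\ref{lem:contract}, the outcome lies in $\tconv(a,b)$. If one agent changes its cost but keeps its peak, both costs order this segment strictly and in the same way. Strategyproofness in both directions then shows that the outcome does not change. So the outcome is a function $g(a,b)=g_S(a,b)$ of the two peaks.

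Let $x=g(a,b)$ and $y=g(a',b)$. Give all members of $S$ the same cost $c$ with peak $a$, and switch them one at a time to a cost with peak $a'$. The value of $c$ at the outcome never falls, so $c(x)\le c(y)$. Since $c$ was arbitrary, Lemma~\ref{lem:between} gives
\begin{equation}\label{eq:U}
C(a,x)\cap\argmin(y-x)\ne\emptyset .
\end{equation}
It follows that
\begin{equation}\label{eq:mono}
C(a',x)\supseteq C(a,x)\quad\Longrightarrow\quad g(a',b)=x .
\end{equation}
Indeed, if $y\ne x$, then by \eqref{eq:U} every cost with peak $a'$ is smaller at $x$ than at $y$. This contradicts the switching argument from $a'$ to $a$. Statements \eqref{eq:U} and \eqref{eq:mono} hold for the second argument of $g$ as well.

\emph{Step 2: construction of the phantoms.} Fix a pair $(S,J)$ and put
\[
A=\{x:g(x+\ones_J,x)=x\},\qquad B=\{x:g(x,x-\ones_J)=x\}.
\]
We need two facts.
\begin{enumerate}
\item[(i)] Every non-degenerate segment of direction $\ones_J$ meets $A\cup B$.
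\item[(ii)] If $x\in A$ and $y\in B$, then $\argmax(y-x)\ne J$.
\end{enumerate}
For (i), let $\beta<\alpha$. Then $g(x+\alpha\ones_J,x+\beta\ones_J)=x+t\ones_J$ for some $t\in[\beta,\alpha]$. By \eqref{eq:mono}, applied to both arguments, this point lies in $A$ if $t<\alpha$ and in $B$ if $t>\beta$.

For (ii), suppose that $\argmax(y-x)=J$, and let $z=g(y,x)$. Comparing with $g(x+\ones_J,x)=x$, we see from \eqref{eq:U} that $J$ meets $\argmin(z-x)$. By \eqref{eq:segment}, $z-x=(y-x+r\ones)^+$ for some $r$, and this vector is maximal at every element of $J$. So it is constant, and $z=x$. Comparing $g(y,x)=x$ with $g(y,y-\ones_J)=y$, we now find that $J^c$ meets $\argmin(x-y)=J$. This is impossible.

By (i) and (ii), we may define
\[
\varphi_{S,J}(x)=\sup\{t:x+t\ones_J\in B\}=\inf\{t:x+t\ones_J\in A\}.
\]
The first part of (P1) is immediate. Suppose that $\varphi_{S,J}(x+\eta)<\varphi_{S,J}(x)$ for some $\eta\ge\zeros$ that vanishes on $J$. Then there are $t'<t$ with $x+\eta+t'\ones_J\in A$ and $x+t\ones_J\in B$, contrary to (ii). This proves (P1). Replacing $(S,J)$ by $(S^c,J^c)$ exchanges $A$ with $B$ and reverses the direction. For $S=\emptyset$ we have $g(a,b)=b$, so $B=\emptyset$. This proves (P2).

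\emph{Step 3: every outcome is stable.} Let $x=F(c)$ for an arbitrary profile, and let $S\subseteq O_x(J)$. For small $\eps>0$ we have $\eps\ones_{J^c}\le\overline{x-v_i}$ for all $i\in S$. By Lemma~\ref{lem:contract}, we can move the peaks of $S$ to $x+\eps\ones_J$ and all other peaks to $x$ without changing the outcome. So $g_S(x+\eps\ones_J,x)=x$. By \eqref{eq:mono}, $x\in A$, and hence $\varphi_{S,J}(x)\le0$.

Thus every sample has a stable point. By Lemma~\ref{lem:exist}, $\varphi$ is a phantom system, and by Lemma~\ref{lem:unique}, $F(c)=f_\varphi(V)$.

\emph{Step 4: uniqueness.} If $\varphi\ne\psi$, then after a shift and possibly an exchange of names, $\varphi_{S,J}(x)>0>\psi_{S,J}(x)$ for some pair and some $x$. Place $S$ at $x+\eps\ones_J$ and $S^c$ at $x-\eps\ones_J$. As in the first paragraph of the proof of Lemma~\ref{lem:exist}, no point is stable for both systems. So $f_\varphi\ne f_\psi$.
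\end{proof}

\begin{remark}
If $\gcd(m,n)=1$, the tropical median is an instance of Example~\ref{ex:phantoms}(b), so it is group strategyproof on $\D$. Otherwise, a small generic perturbation of $\sigma=\frac mn\ones$ gives a group strategyproof selection from the set of tropical medians, by Lemma~\ref{lem:optimal}. Since the space of equidistant trees is max-plus convex, every $f_\varphi$ also restricts to a group strategyproof consensus method for such trees. We do not claim that all strategyproof methods on that smaller domain arise in this way.
\end{remark}

\section{Phantoms at Infinity}\label{sec:infinity}

When all phantoms are at infinity, a phantom system is a finite object. We then call a pair \emph{winning} if $\varphi_{S,J}=+\infty$ and \emph{losing} otherwise. Conditions (P2)--(P4) become the following. Exactly one of $(S,J)$ and $(S^c,J^c)$ wins. The empty coalition loses, and enlarging a coalition preserves winning. Every partition into three pairs contains both a winning and a losing pair.

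\subsection{Tropical Order Statistics}

These rules have two further descriptions. One uses only the distance $d$. The other makes no reference to incentives.

\begin{theorem}\label{thm:infinity}
For a rule $f:\X^m\to\X$, the following are equivalent:
\begin{enumerate}
\item[(a)] $f$ is unanimous, translation equivariant, and strategyproof on $\D$;
\item[(b)] $f$ is unanimous, translation equivariant, and group strategyproof for the costs $d(v_i,\cdot)$ alone;
\item[(c)] $f$ is continuous, and $f(V)$ is a vertex of the covector decomposition for every $V$;
\item[(d)] $f=f_\varphi$ for a phantom system with all phantoms at infinity.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (a), every translate of the phantom system of $f$ defines the same rule. By uniqueness, each $\varphi_{S,J}$ is constant, and by (P1) it is infinite. So (a) implies (d).

Under (d), Theorem~\ref{thm:main} gives (a), (b) and continuity. If the covector of $x$ is disconnected, then any component $S\sqcup J$ is a pair with $S\subseteq O_x(J)$ and $S^c\subseteq O_x(J^c)$. One of $(S,J)$ and $(S^c,J^c)$ wins, and it blocks $x$. So (d) implies (c).

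We next show that each of (b) and (c) implies translation equivariance, the inclusion $f(V)\in\tconv(V)$, and
\begin{equation}\label{eq:M}
f(V)=x,\quad \overline{x-v'}\le\overline{x-v_i}\quad\Longrightarrow\quad f(v',V_{-i})=x .
\end{equation}
Write $s=\overline{x-v_i}$ and $s'=\overline{x-v'}$.

Assume (b). If $j$ were in no critical set at $x=f(V)$, all agents would gain by reporting $x-\eps\ones_j$. So $x\in\tconv(V)$. For $y=f(v',V_{-i})$, strategyproofness gives
\[
d(v_i,x)\le d(v_i,y)\le d(v',y)+\|s-s'\|_1\le d(v',x)+\|s-s'\|_1=d(v_i,x).
\]
So agent $i$ is indifferent between $x$ and $y$, with either peak. If another agent strictly preferred one of these points, it could manipulate together with $i$ at one of the two samples. Hence all agents of $V$ are indifferent. Since $x\in\tconv(V)$, some critical set at $x$ meets $\argmin(y-x)$, and Lemma~\ref{lem:between} gives $y=x$.

Assume (c). A vertex lies in $\tconv(V)$. Consider a continuous path $(V_t,x_t)$, $0\le t\le1$, with $f(V_0)=x_0$, such that the covector of $x_t$ is a fixed graph $G$ for $t<1$. We claim that $f(V_t)=x_t$ throughout. The set of such $t$ is closed. Suppose that it contains $t_0<1$. For $t$ near $t_0$, the covector of $f(V_t)$ is a connected spanning subgraph of $G$. Its edges determine all coordinate differences of both $f(V_t)$ and $x_t$, so these points agree. This proves the claim. Translating $V$ and $x$ together gives equivariance. Moving $v_i$ along $x-(1-t)s-ts'$ gives \eqref{eq:M}.

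It remains to derive (d) from the three properties. Let $g_S(a,b)$ be the outcome when $S$ is at $a$ and $S^c$ is at $b$. Then $g_S(\ones_J,\zeros)=t\ones_J$ for some $t\in[0,1]$. By \eqref{eq:M} and equivariance, for all small $\eps>0$,
\[
g_S(\eps\ones_J,\zeros)=\zeros\quad\text{if }t<1,\qquad
g_S(\eps\ones_J,\zeros)=\eps\ones_J\quad\text{if }t>0 .
\]
So exactly one case occurs. Put $\varphi_{S,J}=-\infty$ in the first case and $\varphi_{S,J}=+\infty$ in the second. Condition (P1) is trivial. Condition (P2) follows from $g_\emptyset(a,b)=b$ and
\[
g_{S^c}(\eps\ones_{J^c},\zeros)=g_S(\eps\ones_J,\zeros)-\eps\ones_J .
\]
If $x=f(V)$ and $S\subseteq O_x(J)$, then \eqref{eq:M} gives $g_S(x+\eps\ones_J,x)=x$ for small $\eps$, so $\varphi_{S,J}=-\infty$. Thus $f(V)$ is always stable, and Lemmas~\ref{lem:unique} and~\ref{lem:exist} give (d).
\end{proof}

Description (c) is close in spirit to the virtual chambers of \cite{DHSS}, which select one simplex from each triangulation of a point configuration. For $n=2$, the anonymous rules in Theorem~\ref{thm:infinity} are the usual order statistics. This motivates the next definition.

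\begin{definition}
A \emph{tropical order statistic} is an anonymous rule that satisfies the equivalent conditions of Theorem~\ref{thm:infinity}.
\end{definition}

By uniqueness of the phantom system, anonymity means that whether $(S,J)$ wins depends only on $|S|$ and $J$. Let $b(J)$ be the largest size of a coalition that loses with $J$. Conditions (P2)--(P4) then say that $b$ is a non-negative integer function on the non-empty proper subsets of $[n]$ with
\begin{equation}\label{eq:quota}
b(J)+b(J^c)=m-1,\qquad b(I\sqcup J)-b(I)-b(J)\in\{0,1\}\quad\text{if }I\sqcup J\ne[n].
\end{equation}
To see the second condition, fix a partition $J_1\sqcup J_2\sqcup J_3=[n]$. The agents can be split so that all three pairs win exactly when $\sum_kb(J_k)\le m-3$, and so that all three lose exactly when $\sum_kb(J_k)\ge m$.

Tropical order statistics therefore correspond bijectively to the non-negative integer solutions of \eqref{eq:quota}, which we call \emph{quota functions}. The outcome is the unique point $x$ with
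\[
|O_x(J)|\le b(J)\qquad\text{for all }\emptyset\ne J\subsetneq[n].
\]

\begin{example}
For $m=2$ and $n=3$ there are four quota functions. The function $b(J)=|J|-1$ gives the tropical median, which for generic data is the bend of the tropical segment. For each $k\in[3]$, the function $b(J)=|J\cap\{k\}|$ gives the rule $(v_1-v_{1k}\ones)\vee(v_2-v_{2k}\ones)$.
\end{example}

\subsection{Exact Fermat--Weber Representations}

On the line, every order statistic is a median with points at infinity added. This remains true up to $n=5$ and no further. The second condition in \eqref{eq:quota} is the \emph{mild superadditivity} of Pagani and Tommasi \cite{PaganiTommasi}, who meet the same threshold in their study of compactified Jacobians. We give a direct proof using classical examples of constant-sum simple games \cite{vNM,GvozdevaSlinko}.

\begin{theorem}\label{thm:five}
Let $m\ge2$.
\begin{enumerate}
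\item[(a)] If $n\le5$, then for every tropical order statistic $f$ there is a positive $\sigma$ such that $f(V)$ is the unique solution of $\mathrm{TFW}(V,\ones,\sigma)$ for all $V$.
\item[(b)] If $n\ge6$, there is a tropical order statistic $f$ for which no fixed $(w,\sigma)$ makes $f(V)$ the unique solution of $\mathrm{TFW}(V,w,\sigma)$ for all $V$.
\item[(c)] If $n\ge7$, there is one for which no fixed $(w,\sigma)$ even makes $f(V)$ a solution for all $V$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:optimal}, it suffices to find $\sigma$ with $\sigma([n])=m$ and $\sigma(J)>b(J)$ for all non-empty proper $J$. Call such a vector a \emph{representation} of $b$. By complementation, it also satisfies $\sigma(J)<b(J)+1$.

Subtracting $\sum_{j\in J}b(\{j\})$ from $b(J)$ does not affect representability. So we may assume that $b$ vanishes on singletons and satisfies \eqref{eq:quota} with an integer $r$ in place of $m$. Then $0\le b(J)\le|J|-1$, so $1\le r\le n-1$. The function $|J|-1-b(J)$ has the same properties with $n-r$ in place of $r$. If $\sigma$ represents it, then $\ones-\sigma$ represents $b$. We may therefore assume $r\le n/2$.

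If $r=1$, then $b=0$, and $\frac1n\ones$ is a representation. If $r=2$, then $n\in\{4,5\}$, $b$ is monotone with values in $\{0,1\}$, and exactly one of $J$ and $J^c$ has value $1$. So $b$ is determined by the two-element sets of value $1$. These intersect pairwise, so they form a triangle or a star with at most four edges. For $n=5$, the triangle and the stars with $0,\ldots,4$ edges correspond to the vectors
\[
(1,1,1,0,0),\ (1,1,1,1,1),\ (2,2,1,1,1),\ (3,2,2,1,1),\ (2,1,1,1,0),\ (3,1,1,1,1).
\]
For $n=4$ there are exactly three edges, and we use $(1,1,1,0)$ or $(2,1,1,1)$. In each case the total is odd, and $b(J)=1$ exactly when $J$ carries more than half of it. Replace the zeros by small positive numbers and scale the total to $2$. This gives a representation.

(b) and (c). Let $u$ be a monotone $\{0,1\}$-valued function on the subsets of $[n]$ with $u(J)+u(J^c)=1$. No two disjoint sets both have value $1$, so
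\[
b(J)=u(J)+(m-2)|J\cap\{1\}|
\]
is a quota function. Suppose that its rule always solves $\mathrm{TFW}(V,w,\sigma)$, and scale so that $w([m])=m$. Place a coalition $S$ of size $b(J)$ at $\ones_J$ and the other agents at $\zeros$. The pair $(S^c,J^c)$ wins, so the outcome is $\zeros$, and Lemma~\ref{lem:optimal} gives $w(S)\le\sigma(J)$. Averaging over $S$ gives $b(J)\le\sigma(J)$. Thus $\tau=\sigma-(m-2)\ones_{\{1\}}$ satisfies
\[
\tau([n])=2,\qquad \tau(J)\ge u(J)\ge0\quad\text{for }\emptyset\ne J\subsetneq[n].
\]
If the solution is always unique, then $\tau(J)>u(J)$.

For (b), let $u(J)=1$ when $J\cap[6]$ has at least four elements or is one of
\[
123,\ 134,\ 145,\ 156,\ 126,\ 235,\ 346,\ 245,\ 356,\ 246 .
\]
This list contains one triple from each complementary pair in $[6]$, and it covers each element five times. Summing $\tau(J)>1$ over the list gives $10<5\tau([6])\le10$, a contradiction.

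For (c), let $u(J)=1$ when $J$ contains a line of the Fano plane on $[7]$. Any two lines meet, and every two-colouring of the plane has a monochromatic line, so $u(J)+u(J^c)=1$. Summing $\tau(J)\ge1$ over the lines gives $7\le3\tau([7])\le6$, a contradiction.
\end{proof}

\subsection{A Dimension-Free Bound for the Inverse Problem}

The inverse Fermat--Weber problem of \cite{SabolYoshida} asks for the least change of weights that makes a given point optimal. It therefore measures how far a tropical order statistic is from a Fermat--Weber rule. We show that this distance is bounded independently of $m$ and $n$.

We use the theorem of Kalton and Roberts \cite{KaltonRoberts}, in the following form. If a real function $\beta$ on the subsets of $[n]$ satisfies $\beta(\emptyset)=0$ and $|\beta(I\sqcup J)-\beta(I)-\beta(J)|\le\Delta$ for all disjoint $I,J$, then there is $\tau\in\R^n$ with $|\beta(J)-\tau(J)|\le45\Delta$ for all $J$.

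\begin{theorem}\label{thm:inverse}
For all $m$ and $n$ and every tropical order statistic $f$, there is $\sigma\ge\zeros$ with $\sigma([n])=m$ and the following property. For every sample $V$, there are weights $w\ge\zeros$ with
\[
w([m])=m,\qquad\|w-\ones\|_1\le90,
\]
such that $f(V)$ solves $\mathrm{TFW}(V,w,\sigma)$.
\end{theorem}
\begin{proof}
Let $b$ be the quota function of $f$. Put $\beta(\emptyset)=0$, $\beta([n])=m$, and $\beta(J)=b(J)+\frac12$ otherwise. By \eqref{eq:quota}, the Kalton--Roberts theorem applies with $\Delta=\frac12$. The resulting vector $\tau$ satisfies
\[
\tau^+(J)\ge b(J)-22,\qquad \tau^+([n])=\tau(\{j:\tau_j>0\})\le m+22.5 .
\]
Obtain $\sigma\ge\zeros$ of total $m$ from $\tau^+$ by only raising or only lowering entries. Then $\sigma(J)\ge b(J)-45$ for all non-empty proper $J$.

Let $x=f(V)$. Form a network with arcs of capacity $1$ from a source to each agent, arcs of infinite capacity from $i$ to each $j\in C(v_i,x)$, and arcs of capacity $\sigma_j$ from $j$ to a sink. Since $|O_x(J)|\le b(J)$, a minimum cut has capacity
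\[
\min_{J\subseteq[n]}\bigl(m-|O_x(J)|+\sigma(J)\bigr)\ge m-45 .
\]
So a maximum flow leaves at most $45$ units unused at the source, and the same amount at the sink. Because $x\in\tconv(V)$, every coordinate $j$ is critical for some agent. Let such an agent supply the unused capacity of $j$, and let $w_i$ be the total amount now sent by agent $i$. Then $w([m])=m$ and $\|w-\ones\|_1\le90$. The agents in $O_x(J)$ send only to $J$, so $w(O_x(J))\le\sigma(J)$. By Lemma~\ref{lem:optimal}, $x$ is optimal.
\end{proof}

\subsection{The Tropical Median}

On the line, the median is the only order statistic that commutes with reflection, and it is an order statistic only when $m$ is odd. The next theorem is the tropical version, in the spirit of May's characterization of majority rule \cite{May}. Its arithmetic is that of the nearly linear sequences in \cite{GLL}.

\begin{theorem}\label{thm:median}
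A neutral tropical order statistic exists if and only if $\gcd(m,n)=1$. In that case it is unique and equals the tropical median.
\end{theorem}
\begin{proof}
If $\gcd(m,n)=1$, then Example~\ref{ex:phantoms}(b) with $w=\ones$ and $\sigma=\frac mn\ones$ shows that the tropical median is a neutral tropical order statistic.

Conversely, let $f$ be a neutral tropical order statistic. By uniqueness of the phantom system, $b(J)$ depends only on $k=|J|$. Put $\delta(k)=km/n-b(J)$ for $0<k<n$. By \eqref{eq:quota},
\begin{equation}\label{eq:delta}
\delta(k)+\delta(n-k)=1,\qquad \delta(k)+\delta(l)-1\le\delta(k+l)\le\delta(k)+\delta(l)\quad\text{if }k+l<n .
\end{equation}
Suppose that the minimum value $\delta(k)$ is negative. Then $2k\ne n$. If $2k<n$, we have $\delta(2k)\le2\delta(k)<\delta(k)$. If $2k>n$, put $l=n-k$. Then
\[
\delta(n-2l)=1-\delta(2l)\le2-2\delta(l)=2\delta(k)<\delta(k).
\]
Both cases contradict minimality. So $\delta\ge0$, and by complementation $\delta\le1$.

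If $\gcd(m,n)=1$, then $km/n$ is not an integer, so $b(J)=\lfloor m|J|/n\rfloor$. This is the quota function of the tropical median. Otherwise, let $q=n/\gcd(m,n)<n$. Then $\delta(q)$ is an integer, hence $0$ or $1$. By \eqref{eq:delta} and induction, $\delta(iq)=\delta(q)$ whenever $0<iq<n$. In particular $\delta(n-q)=\delta(q)$, which contradicts $\delta(q)+\delta(n-q)=1$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have classified the deterministic, unanimous, strategyproof mechanisms on the tropical projective torus for the domain $\D$. The classification gives both constructions of \cite{SabolYoshida} an axiomatic role. Non-finite data supply phantoms at infinity, and for $n\le5$ they produce every tropical order statistic. In higher dimensions, the inverse problem measures what is missing, and the answer is a bounded amount of weight.

Several questions remain open. Without translation equivariance, we have not classified the rules that are group strategyproof for the single distance $d$. For $n=6$, we do not know whether every tropical order statistic selects a solution of some fixed Fermat--Weber problem when ties are allowed. We have not tried to optimize the constant in Theorem~\ref{thm:inverse}. Finally, when reports are restricted to equidistant trees, fewer manipulations are available, and it would be useful to know whether new strategyproof consensus methods appear.

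\end{document}
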